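# Bayes oracle and the exact minimax regret of multiple testing under sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how closely a multiple testing rule can approach the Bayes oracle in the sparse normal means model when the distribution of the signals is arbitrary and unknown. For $m$ tests and a proportion $p\le m^{-\beta}$ of alternatives, we find the minimax regret, with its constant, for every $\beta\in(0,1)$. If $\beta\ge1/3$ and both types of error cost the same, the best rule makes in the worst case
$$(1+o(1))\,\frac{(1+\sqrt{1-\beta})^2}{\pi^2\beta}\,\log\log m$$
more expected errors than the oracle, in total over all $m$ tests. If $\beta<1/3$, the nonidentifiability of $p$ raises the regret to the order $m^{1-3\beta}/\sqrt{\log m}$. One explicit rule without tuning parameters attains both orders. It is also asymptotically optimal along every sparse sequence of priors whose Bayes risk diverges. In contrast, the worst-case regret of the Benjamini and Hochberg procedure is at least of order $m^{1-\beta}/\sqrt{\log m}$ at every FDR level.

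## 1. Introduction

A large screening study produces many test statistics, of which a small fraction $p$ carry a signal. If each false discovery and each missed signal has a fixed cost, the best rule is the Bayes oracle. This rule requires the prior distribution of the signals, which is not known in practice. A basic question is how much this ignorance costs.

Bogdan, Chakrabarti and Ghosh [4] (see also [3]) gave a first order answer for normally distributed signals. They showed that the risk of the Benjamini and Hochberg procedure (BH, [2]), divided by the risk of the oracle, tends to one when the FDR level is matched to the signal magnitude and the losses. Their discussion raises two further issues. One is the treatment of other priors. The other is that direct imitation of the oracle appears to break down for small $p$, where the mixture parameters are hardly identifiable.

First order optimality has since been proved for more general effect distributions [6] and for other procedures [8], and sharp first order minimax risks are known for fixed sparse vectors [1]. Less is known about the *regret*, the difference between the two risks. Neuvial and Roquain [13] bounded the relative regret of BH by $O((\log m)^{-1/2})$ in the normal location model and by $O((\log m)^{-1})$ in the scale model. Soloff, Xiang and Fithian [15] obtained a total regret of order $m^{1/3}$ for a fixed mixture with a monotone p-value density and a known or well estimated null proportion. Logarithmic upper and lower bounds, which do not match, were obtained by Pensky [14] for a different problem, the one-sided test under linear loss studied in [11].

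Here we determine the minimax regret over all signal distributions. When $p\le m^{-1/3}$ it grows only like $\log\log m$, although the oracle itself may make polynomially many errors. Nonidentifiability affects the answer only in the denser range. To our knowledge neither the rates nor the constants were known before.

Our rule thresholds an estimate of the local false discovery rate, as in [5] and [16]. Like BH, it uses only the marginal distribution of the data. Sinc kernels combined with the van Trees inequality are a classical route to sharp constants for analytic densities [10], and the trade-off between the decay of a function and its bandwidth is a classical subject in harmonic analysis [12]. The new ingredients are a kernel adapted to the exponential variation of a sparse mixture near the oracle threshold, and a family of priors showing that this kernel cannot be improved.

Section 2 defines the model and Section 3 states the main theorem. Section 4 constructs the density estimator and Section 5 bounds the regret of the resulting rule. Section 6 gives the lower bounds, Section 7 treats BH, and Section 8 contains the discussion.

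## 2. Statistical model

We observe $X_i=\mu_i+Z_i$, $i=1,\dots,m$, where the $Z_i$ are independent standard normal variables. The means are i.i.d. and independent of the noise. Each equals $0$ with probability $1-p$ and is otherwise drawn from $G$, an arbitrary distribution on $\mathbb R\setminus\{0\}$. We test $H_{0i}:\mu_i=0$ for every $i$.

Losses are additive. A type II error costs $1$ and a type I error costs a fixed amount $\delta>0$. The risk $R$ of a rule, which may be randomized, is its expected total loss.

Let $\phi$ and $\bar\Phi$ be the standard normal density and upper tail, and put
$$g(x)=p\int\phi(x-\mu)\,G(d\mu),\qquad f=(1-p)\phi+g,\qquad D=g-\delta(1-p)\phi. \tag{2.1}$$
The Bayes oracle rejects $H_{0i}$ when $D(X_i)>0$. Its risk is
$$R_{opt}=m\int\min\{g,\ \delta(1-p)\phi\}\le mp. \tag{2.2}$$

For a fixed $\beta\in(0,1)$ we write
$$w=\sqrt{2\log m},\qquad N(x)=\frac{m\phi(x)}{w},\qquad \bar p=m^{-\beta},\qquad x_\beta=\sqrt\beta\,w,\qquad b=\sqrt{1-\beta}.$$
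The letter $C$ denotes positive constants which may depend on fixed parameters such as $\delta$ and $\beta$, but not on $m$, $p$, $G$ or $x$. All statements are for $m$ larger than such a constant.

## 3. Bayes oracle and the minimax regret

For a given rule, let $\Gamma_i$ be the set of $x$ for which $H_{0i}$ is rejected when $X_i$ is replaced by $x$. This random set is independent of $(\mu_i,X_i)$.

**Lemma 1** *For every rule,*
$$R-R_{opt}=\sum_{i=1}^m E\int_{\Gamma_i\triangle\{D>0\}}|D(x)|\,dx. \tag{3.3}$$

**Proof.** Given $\Gamma_i$, the expected loss of the $i$-th test is $\delta(1-p)\int_{\Gamma_i}\phi+\int_{\Gamma_i^c}g=p-\int_{\Gamma_i}D$. Subtract its value for the set $\{D>0\}$. □

**Definition.** The minimax regret is
$$\mathcal R_m(\beta)=\inf_{\text{rules}}\ \sup_{p\le m^{-\beta},\,G}\ (R-R_{opt}).$$
Following [4], a rule is *asymptotically optimal* along a sequence of priors if $R/R_{opt}\to1$.

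**Theorem 1** *If $1/3\le\beta<1$, then*
$$\mathcal R_m(\beta)=(1+o(1))\,\frac{1+\delta^{-1}}{2\pi^2}\cdot\frac{1+\sqrt{1-\beta}}{1-\sqrt{1-\beta}}\,\log\log m. \tag{3.4}$$
*If $0<\beta<1/3$, then*
$$\mathcal R_m(\beta)=(1+o(1))\,\frac{(1+\delta^{-1})^2}{108\sqrt{\pi\beta}}\cdot\frac{m^{1-3\beta}}{\sqrt{\log m}}. \tag{3.5}$$
*If the rule may use the true value of $p$, then (3.4) holds for every $\beta\in(0,1)$.*

The upper bounds are proved in Theorems 3 and 4, and the lower bounds in Theorems 5 and 6.

We first describe the oracle near its threshold. Put $r=D/f\in[-\delta,1)$. Then
$$(1-p)\phi=\frac{1-r}{1+\delta}\,f,\qquad g=\frac{\delta+r}{1+\delta}\,f. \tag{3.6}$$
For $p>0$ let $M(x)=E(\mu_1\mid X_1=x,\ \mu_1\ne0)$. This is the derivative of the convex function $\log(g/\phi)$, and (3.6) gives
$$r'=\frac{(1-r)(\delta+r)}{1+\delta}\,M. \tag{3.7}$$

**Lemma 2** *Let $p\le\bar p$, $0\le x\le w$ and $r(x)\ge-\delta/2$. Then*
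$$(M(x)-x)^2\le x^2-x_\beta^2+C,\qquad M(x)\ge(1-b)w-C,\qquad N(x)\le CR_{opt}. \tag{3.8}$$

**Proof.** By (3.6), $g(x)\ge\phi(x)/C$. Hence
$$E\big(e^{(\mu_1-x)^2/2}\mid X_1=x,\ \mu_1\neq0\big)=\frac{p\,\phi(0)}{g(x)}\le Ce^{(x^2-x_\beta^2)/2},$$
and Jensen's inequality gives the first bound. The function $x-(x^2-x_\beta^2+C)^{1/2}$ is decreasing on the positive part of its domain, and its value at $w$ gives the second bound.

In particular $M(x)>0$, so by convexity $g\ge\phi/C$ on $[x,\infty)$. Now (2.2) yields $R_{opt}\ge m\bar\Phi(x)/C\ge N(x)/C$. □

## 4. Estimating the marginal density

Fix $\rho\in(0,1]$. In this section we assume

**(A):** $p\le\min\{1/2,\ m^{\rho^2-1}\}$.

This holds if $p\le\bar p$ and $\rho\ge b$. For $\rho=1$ it only requires $p\le1/2$.

Let $U$ have density proportional to $\exp(-\cosh u)$, and let $W(y)=E\cos(yU)$. For $\ell\ge2$ define
$$\omega=\frac{1+\rho}{2\pi},\qquad\theta=\frac{1-\rho}{4},\qquad B_\ell=\omega\log(6\ell)+3,$$
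$$K_\ell(y)=\frac{\sin(B_\ell\, y)}{\pi y}\;W(\omega y)\,\exp\Big(\theta y-\frac{y^2}{\ell}\Big). \tag{4.9}$$
Let $x_1>0$ solve $N(x_1)=e^2$, so that $x_1<w$ and $x_1/w\to1$. For $0\le x\le x_1$ put $\ell(x)=\log N(x)\in[2,w^2/2]$ and
$$\hat f_i(x)=\frac{w}{m-1}\sum_{j\ne i}K_{\ell(x)}\big(w(X_j-x)\big). \tag{4.10}$$
For $-x_1\le x<0$ use the same formula after changing the signs of $x$ and of all the data.

**Remark 1.** The following heuristic explains (4.9). Near the threshold, $f$ can grow exponentially on both sides on the scale $1/w$. To keep the variance small, the kernel must offset this growth over about $\log m$ such units. Exponential decay over a range of length $\ell$ costs a bandwidth of order $\log\ell$, and the variance is proportional to the bandwidth. This is the source of $\log\log m$.

**Lemma 3** *Assume (A) and $0\le x\le w$. The function $F(y)=f(x+y/w)/f(x)$ is entire, and for real $y,s$,*
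$$|F(y+is)|\le3\exp\Big(\max\{-y,\rho y\}+\frac{s^2}{2w^2}\Big). \tag{4.11}$$
*Consequently $|F'|+|F''|\le C$ on $[-1,1]$, and $|f'(x)|\le Cwf(x)$.*

**Proof.** Since $|\phi(u+iv)|=\phi(u)e^{v^2/2}$, it suffices to take $s=0$. Let $t\ge0$ and $a=\rho w$. For $\mu\le x+a$ we have $\phi(x+t-\mu)\le\phi(x-\mu)e^{at}$. The remaining $\mu$ have prior mass at most $p$, and for them
$$\phi(x+t-\mu)\le\phi((a-t)_+)\le\phi(a)e^{at}.$$
By (A), $p\phi(a)\le\phi(w)\le2f(x)$. Thus $f(x+t)\le3f(x)e^{at}$.

Splitting instead at $\mu=x-w\le0$ gives $f(x-t)\le3f(x)e^{wt}$ in the same way. The derivative bounds follow from Cauchy's estimates. □

**Lemma 4** *Assume (A) and $0\le x\le x_1$. Write $\ell=\ell(x)$, $B=B_\ell$ and $K=K_\ell$. Then*
$$|K|\le CB,\qquad\Big|\int K^2F-\frac B\pi\Big|\le C,\qquad\Big|\int KF-1\Big|\le5N(x)^{-3/2}\le\frac14. \tag{4.12}$$

**Proof.** For $y>0$, move the contour in $\int\exp(iyu-\cosh u)\,du$ to $\operatorname{Im}u=\pi/2-\tau$, where $\tau=1/(1+y)$. The modulus of the integral is then at most $e^{1-\pi y/2}\int\exp(-\sin\tau\cosh u)\,du$. Since $W$ is even,
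$$|W(\omega y)|\le C\log(2+|y|)\,e^{-(1+\rho)|y|/4}. \tag{4.13}$$
This gives the first bound.

Let $V(y)=W(\omega y)^2e^{2\theta y-2y^2/\ell}F(y)$. The linear exponents from (4.11) and (4.13) cancel against $2\theta y$ on both half-lines, so $V(y)\le C\log^2(2+|y|)$. Also $|V(y)+V(-y)-2|\le Cy^2$ for $|y|\le1$. As $\int y^{-2}\sin^2(By)\,dy=\pi B$, we obtain
$$\Big|\int K^2F-\frac B\pi\Big|\le\int_0^\infty\frac{|V(y)+V(-y)-2|}{\pi^2y^2}\,dy\le C.$$

For the last bound let $H(y)=e^{\theta y-y^2/\ell}F(y)$ and $\hat H(\xi)=\int H(y)e^{-i\xi y}dy$. By (4.11) and $\ell\le w^2/2$,
$$|H(y+is)|\le3\exp\Big(|y|-\frac{y^2}\ell+\frac{5s^2}{4\ell}\Big).$$
Moving the contour to $s=-\ell\operatorname{sgn}\xi$ gives $|\hat H(\xi)|\le6\sqrt{\pi\ell}\,e^{3\ell/2-\ell|\xi|}$. Fourier inversion and $H(0)=1$ yield
$$1-\int KF=\frac1{2\pi}\int\hat H(\xi)\,P(|\xi-\omega U|>B)\,d\xi .$$
For $|\xi|\le3$ the probability is at most
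$$P(|U|>\log6\ell)\le e^{\cosh1}\int_{3\ell}^\infty t^{-1}e^{-t}dt\le e^{-3\ell}.$$
Hence each of the ranges $|\xi|\le3$ and $|\xi|>3$ contributes at most $6(\pi\ell)^{-1/2}e^{-3\ell/2}$ in modulus. The claim follows because $\ell\ge2$. □

Define
$$Y(x)=\frac{\hat f_1(x)}{f(x)}-1,\qquad n(x)=\frac{mf(x)}w\ge\frac{N(x)}2,\qquad v(x)=\frac{B_{\ell(x)}}{\pi n(x)}\le C.$$

**Lemma 5** *Assume (A) and $0\le x\le x_1$.*

*(a) If $r(x)\le3/4$, then $EY^4\le Cv^2$. Moreover, $Y/\sqrt v$ tends in distribution to a standard normal variable as $N(x)\to\infty$, uniformly over all such $m,p,G,x$.*

*(b) Whenever $r(x)\neq0$, we have $P(|Y|\ge|r|/2)\le Cv^2/r^4$.*

**Proof.** The variable $Y+1$ is a sum of $m-1$ i.i.d. terms. By Lemma 4 each is bounded by $Cv$, and
$$\operatorname{Var}Y=\frac1{m-1}\Big[\frac w{f(x)}\int K^2F-\Big(\int KF\Big)^2\Big]=v\,\big(1+O(1/B)\big).$$
Therefore $E(Y-EY)^4\le C(v^2+v^3)\le Cv^2$.

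If $r\le3/4$, then $n\le4(1+\delta)N$ by (3.6), and (4.12) gives $|EY|\le C\sqrt v/N$. Part (a) follows from this and the Berry–Esseen theorem, and (b) follows from Markov's inequality.

If $r>3/4$, then $|Y|\ge r/2$ forces $|Y-EY|\ge1/8$, which again gives (b). □

## 5. Optimality of the kernel rule

Let $\tilde p_i$ be a guess of $p$, either a constant or a fixed symmetric function of $(X_j)_{j\ne i}$. The rule $\mathcal K(\rho,\tilde p)$ is
$$\text{reject }H_{0i}\quad\text{if}\quad|X_i|>x_1\quad\text{or}\quad\hat f_i(X_i)>(1+\delta)(1-\tilde p_i)\,\phi(X_i).$$
The version $\mathcal K(1,0)$ uses nothing except the data and $\delta$.

All $m$ terms of (3.3) are equal. By reflection it is enough to bound the part $R^+$ of the regret which comes from $x\ge0$. Put $\Delta=(p-\tilde p_1)/(1-p)$. By (3.6), a point $x\in[0,x_1]$ lies in $\Gamma_1$ exactly when $Y+r>(1-r)\Delta$. So if the rule and the oracle disagree at $x$, then
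$$|r|\le-\operatorname{sgn}(r)\,Y+\operatorname{sgn}(r)(1-r)\Delta. \tag{5.14}$$

**Lemma 6** *Assume (A). Let $0<t<1$ and suppose that always $|\Delta|\le t/(2+2\delta)$. Then the points with $x>x_1$ or $|r(x)|>t$ contribute at most $Ct^{-3}$ to $R^+$, with $C$ independent of $t$.*

**Proof.** The half-line $x>x_1$ contributes at most $\delta m\bar\Phi(x_1)\le C$. At the other points in question, (5.14) implies $|Y|\ge|r|/2$. Since $m|D|=wn|r|$, Lemma 5(b) bounds their contribution by
$$Ct^{-3}\int_0^{x_1}wnv^2\,dx\le Ct^{-3}\int_0^{x_1}wN(x)^{-1/2}dx.$$
The last integral is bounded, because $N(x)\ge e^{x_1(x_1-x)/2}$. □

**Theorem 2** *The rule $\mathcal K(1,0)$ is asymptotically optimal along every sequence of priors with $p\to0$ and $R_{opt}\to\infty$.*

**Proof.** Let $r_0=\min\{\delta,1\}/2$ and fix $t\in(0,r_0)$. Where $|r|\le t$, (3.6) gives $|D|\le Ct\min\{g,\delta(1-p)\phi\}$. By (2.2) and Lemma 6, eventually $R-R_{opt}\le CtR_{opt}+Ct^{-3}$. Divide by $R_{opt}$, pass to the limit, and let $t\to0$. □

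**Theorem 3** *Fix $\beta\in(0,1)$, $\rho\in[b,1]$ and $\varepsilon>0$, and let*
$$\kappa=\frac{1+\delta^{-1}}{2\pi^2}\cdot\frac{1+\rho}{1-b}.$$
*For all $p\le m^{-\beta}$ and all $G$, the rule $\mathcal K(\rho,0)$ satisfies*
$$R-R_{opt}\le(\kappa+\varepsilon)\log\log(e+R_{opt})+C_\varepsilon+C_\varepsilon\,p^2\min\Big\{R_{opt},\frac{mp}w\Big\}. \tag{5.15}$$
*The rule $\mathcal K(\rho,p)$ satisfies (5.15) without the last term.*

**Proof.** We allow any guess with values in $[0,\bar p]$, so that $|\Delta|\le2\bar p$. Let
$$I=\{x\in[0,x_1]:|r(x)|\le r_0\}.$$
By Lemma 6, the points outside $I$ contribute at most $C$ to $R^+$. Assume that $I$ is nonempty.

By (3.7) and Lemma 2, $r'>0$ at each point of $[0,w]$ where $r\ge-\delta/2$, and $r'\ge w/C$ on $I$. Thus $I$ is an interval of length at most $C/w$. Let $x_*$ minimize $|r|$ on $I$, and mark values at $x_*$ by a star. By Lemma 3, the functions $n$, $N$, $B$ and $v$ stay within constant factors of their starred values on $I$.

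Fix $\eta\in(0,1)$. For small $z$ let $J(z)$ be the set of $x\in I$ where $r/(1-r)$ lies between $0$ and $z$. Inequality (5.14) implies that either $-\operatorname{sgn}(r)Y\ge\eta|r|$ or $x\in J(\Delta/(1-\eta))$. Hence
$$R^+\le C+S+E\,\Psi\Big(\frac\Delta{1-\eta}\Big), \tag{5.16}$$
where
$$S=\int_Imf|r|\,P\big(-\operatorname{sgn}(r)Y\ge\eta|r|\big)\,dx,\qquad\Psi(z)=\int_{J(z)}mf|r|\,dx.$$

Consider $S$ first. The substitution $z=r(x)/\sqrt{v_*}$ gives
$$S=\frac{B_*}\pi\int\frac n{n_*}\,\frac w{r'}\,|z|\;P\big(-\operatorname{sgn}(z)Y\ge\eta|z|\sqrt{v_*}\big)\,dz,$$
with the integral taken over the image of $I$. By Lemma 5(a) the integrand is at most $C_\eta|z|\min\{1,z^{-4}\}$. In particular, $S$ is bounded when $N_*$ is bounded.

Now let $N_*\to\infty$, which forces $m\to\infty$ and $v_*\to0$. For bounded $z$ we have $r\to0$ and $w|x-x_*|\to0$. Therefore $n/n_*\to1$, $v/v_*\to1$, and by (3.7) and (3.8),
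$$\frac w{r'}\le\frac{1+\delta^{-1}}{1-b}+o(1).$$
By Lemma 5(a) the probability tends to $\bar\Phi(\eta|z|)$. These limits are uniform in $m,p,G$. Since $\int|z|\bar\Phi(\eta|z|)\,dz=1/(2\eta^2)$ and $B_*=\omega\log\log N_*+O(1)$, dominated convergence gives
$$S\le\Big(\frac\kappa{2\eta^2}+o(1)\Big)\log\log N_*.$$
Lemma 2 gives $N_*\le CR_{opt}$. So for every $\varepsilon'>0$, whatever the size of $N_*$,
$$S\le\Big(\frac\kappa{2\eta^2}+\varepsilon'\Big)\log\log(e+R_{opt})+C_{\eta,\varepsilon'}. \tag{5.17}$$

Next, using $r$ as the variable of integration,
$$\Psi(z)\le\frac{z^2}{2(1+z)^2}\,\sup_{J(z)}\frac{mf}{r'}. \tag{5.18}$$
On $I$ we have $f\le C\phi$ and $f\le Cg\le Cp$. The supremum is therefore at most $C\min\{R_{opt},mp/w\}$.

For $\tilde p=0$ we have $0\le\Delta\le2p$, and for $\tilde p=p$ we have $\Delta=0$. Take $\eta$ close to $1$ and $\varepsilon'$ small, and add the two half-lines. □

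**Remark 2.** If $\beta\ge1/3$, the last term of (5.15) is bounded. With $\rho=b$ we thus get the upper bound in (3.4), and also its version for known $p$. The rule $\mathcal K(1,0)$ does not use $\beta$. It attains the order of $\mathcal R_m(\beta)$ for all $\beta\in(0,1)$, and for $\beta\ge1/3$ it loses asymptotically at most the factor $2/(1+b)<2$.

To reach the constant in (3.5), we guess that $p$ lies halfway between $\bar p$ and the proportion of visible signals. Let $\hat q_i$ be the point of $[0,\bar p]$ nearest to
$$\frac{\#\{j\ne i:|X_j|>x_\beta/2\}}{m-1}-2\bar\Phi(x_\beta/2).$$

**Theorem 4** *Let $\beta<1/3$ and $\tilde p_i=(\bar p+\hat q_i)/2$. Uniformly over $p\le\bar p$ and $G$, the regret of $\mathcal K(1,\tilde p)$ is at most*
$$(1+o(1))\,(1+\delta^{-1})^2\,\frac{\phi(0)\,m\bar p^3}{54\,x_\beta}, \tag{5.19}$$
*which is the right-hand side of (3.5).*

**Proof.** Let $q_\pm=P(\mu_1\ne0,\ \pm X_1>x_\beta/2)$ and $q=q_++q_-$. Before truncation, $\hat q_1$ has mean $q+o(\bar p)$ and variance at most $1/m=o(\bar p^2)$. Since $q\le p\le\bar p$,
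$$E\Delta^2\le(\bar p-q)^2/4+o(\bar p^2).$$

On $J(\Delta/(1-\eta))$ we have $r=o(1)$. There (3.6) and (3.7) give $f/r'=(1+o(1))(1+\delta^{-1})^2g/M$. We claim that on this set
$$g(x)/M(x)\le\big(\phi(0)q_++o(\bar p)\big)/x_\beta.$$
If $x\ge x_\beta+1$, then $g(x)\le C\phi(x)=o(\bar p)$ and $M(x)\ge w/C$. If $x<x_\beta+1$, the first bound in (3.8) gives $x=x_\beta+O(1)$ and $M(x)=(1+o(1))x_\beta$. In that case
$$g(x)\le\phi(0)\,p\,G\big((3x_\beta/4,\infty)\big)+o(\bar p)\le\phi(0)q_++o(\bar p).$$
This proves the claim.

Applying (5.16)–(5.18) on both half-lines, we obtain
$$R-R_{opt}\le C_\eta\log\log m+\frac{(1+\delta^{-1})^2\phi(0)\,m}{(1-\eta)^2\,x_\beta}\Big(\frac{q(\bar p-q)^2}8+o(\bar p^3)\Big).$$
Finally, use $q(\bar p-q)^2\le4\bar p^3/27$ and let $\eta\to0$ after $m\to\infty$. □

## 6. Lower bounds for arbitrary rules

We look for a perturbation of the prior which moves the oracle threshold as far as possible while remaining hard to detect. It is built from the following polynomials.

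**Lemma 7** *Fix $0<\psi<\chi$ and $0<\eta<\delta$, and let*
$$\Omega(y)=e^{-\chi y}+(\delta-\eta)e^{-\psi y}+\eta e^{\psi y}.$$
*There are real polynomials $P_d$ of degree at most $Cd$, with $P_d(0)=1$ and with the sum of the absolute values of the coefficients at most $C^d$, such that as $d\to\infty$,*
$$\int\frac{P_d^2}\Omega\le(1+o(1))\,\frac{2\pi^2}{(1+\delta)(\chi+\psi)\log d}. \tag{6.20}$$

**Proof.** In this proof put $\omega=(\chi+\psi)/(2\pi)$, $\theta=(\chi-\psi)/4$ and $B=\omega\sum_{j\le d}1/j$. Let
$$Q(y)=\prod_{j=1}^d\Big(1+\frac{i\omega y}j\Big).$$
Its argument is $\vartheta(y)=\sum_{j\le d}\arctan(\omega y/j)=By+O(|y|^3)$, uniformly in $d$. Its modulus satisfies
$$|Q(y)|\le e^{(\chi+\psi)|y|/4},\qquad|Q(y)|\le C_0^d\,e^{\psi|y|/4} \tag{6.21}$$
for some constant $C_0$. The first bound follows from $|Q(y)|^2\le\sinh(\pi\omega y)/(\pi\omega y)$. For the second, note that $\prod_{j\le d}(1+\omega|y|/j)$ is the coefficient of $\tau^d$ in $(1-\tau)^{-1-\omega|y|}$. It is thus at most $\tau^{-d}(1-\tau)^{-1-\omega|y|}$, and we fix a small $\tau>0$.

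Next we approximate $e^{-\theta y}$ by a polynomial. The Laguerre polynomials satisfy $(1-\zeta)\sum_j\zeta^jL_j(t)=e^{-t\zeta/(1-\zeta)}$ for $0<\zeta<1$. Also $|L_j(t)|\le e^{t/2}$ for $t\ge0$, $L_j(0)=1$, and $L_j(-t)$ has nonnegative coefficients [17]. Choose $\zeta$ with $\zeta/(1-\zeta)=2\theta/\psi$ and an integer $k\ge1$ with $\zeta^kC_0\le1$. Put
$$T(y)=(1-\zeta)\sum_{j<kd}\zeta^jL_j(\psi y/2).$$
Then $T(0)=1-\zeta^{kd}$, and
$$0<T(y)\le e^{-\theta y}\quad(y\le0),\qquad|T(y)|\le e^{-\theta y}+\zeta^{kd}e^{\psi y/4}\quad(y\ge0).$$
By (6.21), $|QT|\le e^{-\chi y/2}$ for $y\le0$ and $|QT|\le2e^{\psi y/2}$ for $y\ge0$. So $V=|QT|^2/(T(0)^2\Omega)$ is bounded uniformly in $d$. For $|y|\le\varepsilon\le1$ the same estimates give $V\le(1+\delta)^{-1}+C\varepsilon+o(1)$.

Define
$$P_d(y)=\frac{T(y)\operatorname{Im}Q(y)}{T(0)\,By}.$$
The absolute values of the coefficients of $T$ sum to $T(-1)\le e^\theta$, and those of $Q$ sum to at most $(1+\omega)^d$. So $P_d$ has the required degree, coefficients and value at zero. Splitting the integral at $|y|=\varepsilon$,
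$$\int\frac{P_d^2}\Omega=\frac1{B^2}\int V(y)\frac{\sin^2\vartheta(y)}{y^2}\,dy\le\Big(\frac1{1+\delta}+C\varepsilon+o(1)\Big)\frac{\pi B+C}{B^2}+\frac C{\varepsilon B^2}.$$
Since $B\sim\omega\log d$ and $\varepsilon$ is arbitrary, (6.20) follows. □

We use the van Trees inequality [9] in the following form. Let $\xi$ have density $A^{-1}\cos^2(\pi\xi/(2A))$ on $[-A,A]$. If the data follow a regular parametric model with Fisher information at most $I_0$, then every estimator satisfies $E(\hat\xi-\xi)^2\ge(I_0+\pi^2/A^2)^{-1}$.

**Theorem 5** *Let $\beta\in(0,1)$ and let $p=m^{-\beta}$ be known. For every rule, $\sup_G(R-R_{opt})$ is at least the right-hand side of (3.4).*

**Proof.** Fix $\chi\in(\sqrt\beta,1)$, $\psi\in(0,\sqrt{\chi^2-\beta})$, $\eta\in(0,\delta)$ and $A>0$. Put
$$c=\chi w,\qquad a=\psi w,\qquad d=\Big\lfloor\frac{\log m}{(\log\log m)^2}\Big\rfloor,$$
$$\lambda=\frac{(1+\delta)(\chi+\psi)}{2\pi^2}\log\log m,\qquad s=\Big(\frac{\lambda w\phi(c)}m\Big)^{1/2}.$$
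Then $s/\phi(c)=m^{-(1-\chi^2)/2+o(1)}$ and $\phi(c)/\phi(a)=o(p)$. Lemma 7 gives $\int P_d^2/\Omega\le(1+o(1))/\lambda$.

*The perturbation.* Let $Z,Z'$ be independent standard normal variables, and define the real functions
$$h(t)=P_d(wt)\,e^{-t^2/4},\qquad u(\mu)=2\sqrt\pi\,\phi(\mu)\,EP_d\big(w(2\mu+i\sqrt2Z)\big).$$
Completing the square and using $E(Z'+iZ)^j=0$ for $j\ge1$, we find
$$(\phi*u)(t)=e^{-t^2/4}\,EP_d\big(w(t+\sqrt2(Z'+iZ))\big)=h(t).$$
The bounds on the degree and the coefficients of $P_d$ give
$$|u(\mu)|\le(Cwd)^{Cd}e^{-\mu^2/4}=m^{o(1)}e^{-\mu^2/4}. \tag{6.22}$$

*The priors.* For $|\xi|\le A$ let $\nu_\xi$ be the measure of total mass $p/2$ consisting of

- an atom of mass $\delta'\phi(c)/\phi(a)$ at $c-a$;
- an atom of mass $\eta\,\phi(c)/\phi(a)$ at $c+a$;
- the density $w^{-1}\phi(c)e^{-(\mu-c)^2/4}+\xi s\,u(\mu-c)$;
- an atom at $\mu=m$ carrying the remaining mass.

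Let $pG$ be the sum of $\nu_{\xi_1}$ and the mirror image of $\nu_{\xi_2}$. Write $D_0$ for the even function $D$ obtained when $\xi_1=\xi_2=0$, and choose $\delta'$ so that $D_0(c)=0$. The first two atoms contribute $(\delta'+\eta)\phi(c)$ to $g(c)$, and all other components contribute $o(\phi(c))$. Hence $\delta'=\delta-\eta+o(1)$.

The density is positive by (6.22), and the last atom has mass $(1-o(1))p/2$. So these are valid priors. When $(\xi_1,\xi_2)$ moves away from zero, both $f$ and $D$ change by
$$s\xi_1\tilde h(x)+s\xi_2\tilde h(-x),\qquad\text{where}\quad\tilde h(x)=h(x-c)-\phi(x-m)\int u.$$

*Fisher information.* The null component and the first two atoms give, uniformly in $t$,
$$f(c+t)\ge(1-o(1))\,\phi(c)\,e^{-t^2/2}\,\Omega(wt).$$
Therefore
$$ms^2\int\frac{h(x-c)^2}{f(x)}\,dx\le(1+o(1))\frac{ms^2}{\lambda w\phi(c)}=1+o(1).$$
Moreover $f(x)\ge p\,\phi(x-m)/4$. So the corresponding quantity for the second term of $\tilde h$ is at most $m^{o(1)}\phi(c)/p$, which tends to zero. By Minkowski's inequality, the information about $\xi_1$ in $m-1$ observations is at most $1+o(1)$, uniformly in $\xi_1,\xi_2$. The model is regular, since $f$ is affine in $\xi_1$ and the construction remains valid on a larger interval.

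*The threshold.* Since $D_0(c)=0$,
$$D_0'(c)=p\int\mu\,\phi(c-\mu)\,G(d\mu)=(\gamma+o(1))\,w\phi(c),\qquad\gamma=(\delta-\eta)(\chi-\psi)+\eta(\chi+\psi),$$
where $G$ is taken at $\xi_1=\xi_2=0$. Also $|D_0''|\le Cw^2\phi(c)$ within distance $1/w$ of $c$.

Put $t_0=s/D_0'(c)$. Then $wt_0$ tends to zero polynomially fast in $m$, while $|P_d|$ and $|P_d'|$ are at most $m^{o(1)}$ on $[-3w^2,3w^2]$. For $x=c+zt_0$ with $|z|\le A$, it follows that $\tilde h(x)\to1$ and $\tilde h(-x)\to0$. Thus, uniformly,
$$D(c+zt_0)=s\,\big(z+\xi_1+o(1)\big). \tag{6.23}$$

*Reduction to estimation.* Fix a rule and an index $i$. Let $\Gamma=\{z\in[-A,A]:c+zt_0\in\Gamma_i\}$ and $\hat\xi=\operatorname{Leb}(\Gamma)-A$. This is a possibly randomized estimator based on $(X_j)_{j\ne i}$.

The set $\Gamma\triangle[-\xi_1,A]$ has measure at least $|\hat\xi-\xi_1|$ on one side of $-\xi_1$. The integral of $|z+\xi_1|$ over it is therefore at least $(\hat\xi-\xi_1)^2/2$. By (6.23), the window around $c$ contributes at least
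$$st_0\Big(\tfrac12E(\hat\xi-\xi_1)^2-o(1)\Big)$$
to the $i$-th term of (3.3). The window around $-c$ gives the same bound with $\xi_2$.

Draw $\xi_1,\xi_2$ independently from the cosine prior, and apply the van Trees inequality to each, conditionally on the other. The average regret is at least
$$\frac{mst_0\,(1-o(1))}{1+\pi^2/A^2}=\frac{\lambda\,(1-o(1))}{\gamma\,(1+\pi^2/A^2)}.$$
Letting $A\to\infty$, $\eta\to0$, $\chi\to1$ and $\psi\to b$ gives the constant in (3.4). □

The next bound uses the familiar fact that signals very close to zero cannot be told apart from nulls (see [7], [18]).

**Theorem 6** *For every $\beta\in(0,1)$, $\mathcal R_m(\beta)$ is at least the quantity (5.19).*

**Proof.** Define $c\sim x_\beta$ by $(\bar p/3)e^{c^2/2}=\delta(1-\bar p/3)$. The first prior has $p=\bar p/3$ and all signals at $c$, so that
$$D_1(x)=\delta(1-\bar p/3)\,\phi(x)\,\big(e^{c(x-c)}-1\big).$$
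The second prior moves a further mass $2\bar p/3$ from $0$ to a point $t>0$. Keep $m$ fixed and let $t\downarrow0$. The law of the data converges in total variation to its law under the first prior. The function $D$ converges in $L^1$ to $D_2=D_1+\tau\phi$, where $\tau=2(1+\delta)\bar p/3$.

By (3.3), every rule therefore has worst-case regret at least
$$\frac m2\int_{\{D_1<0<D_2\}}\min\{-D_1,D_2\}.$$
The integrand is asymptotically a triangle with base $\tau/(\delta c)$ and height $\tau\phi(c)/2$. So the bound equals $(1+o(1))\,m\tau^2\phi(c)/(8\delta c)$. As $\phi(c)\sim\phi(0)\bar p/(3\delta)$, this is (5.19). □

This completes the proof of Theorem 1. We also show that the condition $R_{opt}\to\infty$ cannot be dropped from Theorem 2.

**Lemma 8** *For every $A>0$ there are two sequences of priors with $p\to0$ and $A\le R_{opt}=O(1)$ such that no rule is asymptotically optimal along both.*

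**Proof.** Define $c\sim w$ by $N(c)=A'$, a large constant. Let $a_1=w/2$ and $a_2=w/6$. The signals of the first prior form an atom of mass $\delta\phi(c)/\phi(a_1)$ at $c+a_1$. The second prior has an additional atom of mass $\tau=\delta\phi(c)/\phi(a_2)=m^{-35/36+o(1)}$ at $c+a_2$.

The $j$-th atom contributes $\delta\phi(c)e^{a_jt-t^2/2}$ to $g(c+t)$. So both Bayes risks lie between $A'/C$ and $CA'$. The marginal densities satisfy
$$m\int\frac{(f_2-f_1)^2}{f_1}\le Cm\phi(c)\int\frac{e^{wt/3}\,dt}{e^{-ct}+e^{wt/2}}+Cm\tau^2=O(1).$$
Hence the total variation distance between the two laws of the data stays away from $1$.

For $w(x-c)\in[-0.2,-0.1]$ we have $D_1\le-\phi(c)/C$ and $D_2\ge\phi(c)/C$. By (3.3), the sum of the two regrets stays away from zero. □

## 7. Regret of the Benjamini and Hochberg procedure

Consider BH applied to the p-values $2\bar\Phi(|X_i|)$. Very strong signals lower its threshold, although they hardly move the threshold of the oracle. No choice of level removes this effect.

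**Theorem 7** *Let $\beta\in(0,1)$. For every nonrandom level $\alpha=\alpha_m\in(0,1)$, BH satisfies*
$$\sup_{p\le m^{-\beta},\,G}(R-R_{opt})\ge\frac{m^{1-\beta}}{C\sqrt{\log m}}.$$

**Proof.** Define $c>0$ by $(\bar p/4)e^{c^2/2}=\delta$. The first prior has signal mass $\bar p/4$ at each of $\pm c$. The second has, in addition, mass $\bar p/4$ at each of $\pm m$. Under both, uniformly for bounded $y$,
$$D(c+y/c)=\tfrac14\,\bar p\,\phi(0)\,\big(1-e^{-y}+o(1)\big). \tag{7.24}$$
Let $k$ be the number of BH rejections when the first p-value is replaced by zero. Then $\Gamma_1=\{|x|\ge c_{BH}\}$, where
$$2\bar\Phi(c_{BH})=\alpha k/m,\qquad k=1+\#\{j\ne1:|X_j|\ge c_{BH}\}. \tag{7.25}$$

Suppose that for some levels and along some subsequence the regret is $o(m\bar p/w)$ under both priors. By (3.3) and (7.24), $c\,(c_{BH}-c)\to0$ in probability. Apply the law of large numbers to the counts at the thresholds $c\pm1/c$. The second equation in (7.25) shows that $k/(m\bar p)$ tends in probability to $1/4$ under the first prior and to $3/4$ under the second.

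The first equation gives $k/(m\bar p)=(1+o_P(1))\,2\bar\Phi(c)/(\alpha\bar p)$ under both priors. This is a contradiction. □

## 8. Discussion

Under sparsity the Bayes oracle can be imitated almost exactly without a model for the signals. For $p\le m^{-1/3}$, one rule with no FDR level to choose has risk at most $R_{opt}+C\log\log(e+R_{opt})+C$ for every signal distribution. For signals on the verge of detectability, with $p=m^{-\beta}$ and $R_{opt}$ of order $mp$, its relative regret is $O(m^{\beta-1}\log\log m+m^{-2\beta})$. This is polynomially small, whereas the known bounds for BH decay logarithmically.

The results also locate the effect of the nonidentifiability discussed in [4]. At a point $x$, the oracle depends on the prior only through $f(x)$ and $1-p$. The first is identifiable, and the second can be replaced by $1$ at negligible cost when $\beta\ge1/3$.

Our conclusions are asymptotic. For realistic $m$, the additive constant in (5.15) may exceed the leading term. We have assumed independence, a known noise variance and a fixed loss ratio, and we do not claim that the kernel rule controls the FDR. We have not determined whether the constant in (3.4) is attainable without knowing $\beta$, nor the exact regret when $mp$ grows more slowly than every power of $m$.
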